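\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\avg}{avg}

\title{Short Proofs for Learning-augmented $k$-means and $k$-medians Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of clustering $m$ points in $\R^d$ with the help of predicted labels whose false positive and false negative rates are at most $\alpha<1/2$. Nguyen, Chaturvedi and Nguyen gave a deterministic $k$-means algorithm for this task with approximation factor $\frac{1+2\alpha}{(1-\alpha)(1-2\alpha)}$ and runtime $O(dm\log m)$. We derive their theorem, for the same algorithm and with the same constant, from one observation: the size of a set divided by the approximation factor of a fixed center is the value of a least-squares problem, so it cannot decrease when points are added. The observation also shows in a few lines that the coordinate-wise trimmed mean attains the better factor $\frac{1}{1-2\alpha}$ in time $O(dm)$. The trimmed mean in turn gives a short proof of their $k$-medians theorem, with smaller bounds on the cost and the runtime.
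\end{abstract}

\section{Introduction}

This paper concerns the analysis of learning-augmented algorithms for $k$-means and $k$-medians. The input is a set $P$ of $m$ points in $\R^d$, and we seek a set $C$ of $k$ centers for which
\[
\cost(P,C)=\sum_{p\in P}\min_{c\in C}\mathrm{dist}(p,c)
\]
is close to its minimum value $\OPT$. Here $\mathrm{dist}(p,c)$ is $\|p-c\|^2$ for $k$-means and $\|p-c\|$ for $k$-medians, and the norm is Euclidean.

In the learning-augmented setting, introduced by \citet{ergun}, a predictor also supplies a partition $P=P_1\cup\dots\cup P_k$. The partition has \emph{label error rate} $\alpha$ if some optimal clustering $P=P_1^*\cup\dots\cup P_k^*$ satisfies
\begin{equation}\label{eq:model}
|P_i\cap P_i^*|\ge(1-\alpha)\max(|P_i|,|P_i^*|)\qquad\text{for all } i\in[k].
\end{equation}
The algorithm knows $\alpha$. It has to cope with false positives, which may be arbitrarily far from $P_i^*$, and with false negatives, which count toward the cost of $P_i^*$ but are absent from $P_i$.

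The main theorem of \citet[Theorem 7]{ncn} says that for every $\alpha<1/2$, averaging a window of least variance in each coordinate of each predicted cluster gives a $k$-means solution with approximation factor
\begin{equation}\label{eq:factor}
1+\frac{\alpha}{1-\alpha}+\frac{4\alpha}{(1-2\alpha)(1-\alpha)}
\;=\;\frac{1+2\alpha}{1-2\alpha}\cdot\frac1{1-\alpha}.
\end{equation}
Their proof reaches the left-hand side through four lemmas. These use an exchange argument, an average over random subsets, two variance decompositions, and a Cauchy--Schwarz inequality with weights tuned to $\alpha$. The product on the right-hand side suggests a question:

\textit{Is there a single elementary reason why both kinds of label error have a bounded multiplicative cost?}

\subsection{Our Contributions}

We show that there is. Whatever the center, enlarging a set $S$ to a set $X$ multiplies its $1$-means approximation factor by at most $|X|/|S|$ (Lemma~\ref{lem:extend}). The proof consists of minimizing a quadratic in one variable and discarding nonnegative terms.

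For $k$-means, this lemma handles the false positives and the false negatives alike, and replaces both variance decompositions and the Cauchy--Schwarz step. The exchange argument and the random subsets give way to a comparison with one explicit window. From the original proof we keep the idea of intersecting the chosen window with the true positives. This proves the theorem of \citet{ncn} exactly as stated (Theorem~\ref{thm:window}).

The lemma further shows that the search over windows can be dropped. The trimmed mean lies between the means of two large subsets of the optimal cluster, and this alone gives the factor $1/(1-2\alpha)$ in deterministic linear time (Theorem~\ref{thm:trim}).

For $k$-medians, \citet[Theorem 19]{ncn} prove that an algorithm with the guarantees in Table~\ref{tab} exists. They clip each predicted cluster around several random points and keep the best outcome. We clip once, around the trimmed mean, and obtain a stronger statement from two lemmas in place of seven (Theorem~\ref{thm:medians}).

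\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
Work, Problem & Approx.\ Factor & Time Complexity\\ \hline
\cite{ncn} and Theorem~\ref{thm:window}, $k$-Means & $\frac{1+2\alpha}{(1-\alpha)(1-2\alpha)}$ & $O(dm\log m)$\\
Theorem~\ref{thm:trim}, $k$-Means & $\frac1{1-2\alpha}$ & $O(dm)$\\
\cite{ncn}, $k$-Medians & $1+\frac{7\alpha+10\alpha^2-10\alpha^3}{(1-\alpha)(1-2\alpha)}$ & $\tilde O\big(\frac{md}{1-2\alpha}\log^3\frac m\alpha\log^2\frac k\delta\big)$\\
Theorem~\ref{thm:medians}, $k$-Medians & $1+\frac{7\alpha}{(1-\alpha)(1-2\alpha)}$ & $O\big(md\log^3\frac m\alpha\log\frac{2k}\delta\big)$
\end{tabular}
\caption{Guarantees for label error rate $\alpha<1/2$. The $k$-means algorithms are deterministic, and the $k$-medians algorithms fail with probability at most $\delta$.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest work is \citet{ncn}. Later, \citet{huang} used sampling in place of sorting to reach a similar $k$-means factor faster. \citet{cheng} obtain the left-hand side of \eqref{eq:factor}, with $4+\epsilon$ in place of $4$, by sampling and searching. For $k$-medians both papers reach $1+\frac{(6+\epsilon)\alpha-4\alpha^2}{(1-\alpha)(1-2\alpha)}$. This is smaller than our factor, but their runtimes are exponential in $d$ and in a power of $1/(\alpha\epsilon)$, respectively.

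Our tools have classical origins. The minimum in the proof of Lemma~\ref{lem:extend} is the Christoffel function for polynomials of degree one, and the monotonicity of Christoffel functions in the underlying measure is standard \citep{nevai}. The case $\rho=1$ of the lemma is the familiar bound on the mean of a subset \citep{samuelson,mallows}, which is also Lemma 3 of \cite{ncn}. Our contribution is to apply this monotonicity to arbitrary cluster centers.

The estimators come from robust statistics. The mean of a window of least variance is the univariate least trimmed squares estimator \citep{rl}, and passing to the points nearest a given mean is the concentration step of \citet{rvd}. Trimmed means are well known to tolerate adversarial contamination; see \citet{lm} for random samples and \citet{allouah} for a deterministic bound in terms of the variance of the good points. Dimension-free guarantees for a coordinate-wise estimator under the $1$-median objective appear in \citet{gravin}.

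\section{\texorpdfstring{$k$}{k}-Means}

\begin{algorithm}
\caption{Least-variance Window \citep{ncn}}\label{alg:window}
\begin{algorithmic}
\Require Predicted clusters $P_1,\dots,P_k$, label error rate $\alpha<1/2$
\For{$i\in[k]$ and $j\in[d]$}
\State Sort $P_{i,j}$, and call any $\lceil(1-\alpha)m_i\rceil$ consecutive points a \emph{window}
\State $I_{i,j}\gets$ a window $Z$ minimizing $\cost(Z,\overline Z)$
\EndFor
\State Return the centers $\widehat c_i=(\overline{I_{i,j}})_{j\in[d]}$, $i\in[k]$
\end{algorithmic}
\end{algorithm}

We first fix notation for the rest of the paper.

\begin{definition}\label{def:notation}
\leavevmode
\begin{enumerate}
\item Let $m_i=|P_i|$, $m_i^*=|P_i^*|$, $Q_i=P_i\cap P_i^*$ and $t_i=\lfloor\alpha m_i\rfloor$. By \eqref{eq:model}, the window size $\lceil(1-\alpha)m_i\rceil=m_i-t_i$ is at most $|Q_i|$. We assume $m_i\ge1$, since otherwise $P_i^*$ is empty too.
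\item The $j$-th coordinates of the points of $P_i,P_i^*,Q_i$ form $P_{i,j},P^*_{i,j},Q_{i,j}$. Different data points count as different elements even when their coordinates agree.
\item A finite nonempty $X\subset\R$ has mean $\overline X$ and variance $\var(X)=\cost(X,\overline X)/|X|$. For $\rho\ge1$, we call $c\in\R$ a \emph{$\rho$-center} of $X$ if $\cost(X,c)\le\rho\cost(X,\overline X)$.
\end{enumerate}
\end{definition}

Expanding the square gives the usual identity $\cost(X,c)/|X|=\var(X)+(c-\overline X)^2$. Therefore
\begin{equation}\label{eq:center}
c\text{ is a $\rho$-center of }X\iff |c-\overline X|\le\sqrt{(\rho-1)\var(X)}.
\end{equation}
Squared distances add over coordinates, so a $\rho$-center $\widehat c_{i,j}$ of every $P^*_{i,j}$ yields a $\rho$-approximation:
\begin{equation}\label{eq:sum}
\cost(P,\{\widehat c_1,\dots,\widehat c_k\})\le\sum_{i,j}\cost(P^*_{i,j},\widehat c_{i,j})\le\rho\sum_{i,j}\cost(P^*_{i,j},\overline{P^*_{i,j}})=\rho\,\OPT.
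\end{equation}

The analysis of Algorithm~\ref{alg:window} needs one lemma, which carries a center from a set to a larger set. The proofs for this section are in Appendix~\ref{app:means}.

\begin{lemma}\label{lem:extend}
Let $S\subseteq X\subset\R$ be finite and nonempty. Every $\rho$-center of $S$ is a $\rho\frac{|X|}{|S|}$-center of $X$.
\end{lemma}

Applied to the common part of $I_{i,j}$ and $Q_{i,j}$, the lemma leads to the first factor in \eqref{eq:factor}, which pays for the false positives. Applied to $Q_{i,j}\subseteq P^*_{i,j}$, it gives the second factor, which pays for the false negatives.

\begin{theorem}[\citet{ncn}]\label{thm:window}
For every label error rate $\alpha\in[0,1/2)$, Algorithm~\ref{alg:window} deterministically computes a $\big(1+\frac{\alpha}{1-\alpha}+\frac{4\alpha}{(1-2\alpha)(1-\alpha)}\big)$-approximation for $k$-means in time $O(dm\log m)$.
\end{theorem}

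By Lemma~\ref{lem:extend}, the mean of any large subset of $P^*_{i,j}$ is a good center, and by \eqref{eq:center} so is any number between two such means. One such number is easy to compute. Let $\tau_{i,j}$ be the mean of $P_{i,j}$ after its $t_i$ smallest and $t_i$ largest elements are removed. We call $\tau_i=(\tau_{i,j})_{j\in[d]}$ the \emph{trimmed mean} of $P_i$.

\begin{lemma}\label{lem:between}
For all $i,j$ there are $Q^-,Q^+\subseteq Q_{i,j}$, each of size at least $(1-2\alpha)\max(m_i,m_i^*)$, such that $\overline{Q^-}\le\tau_{i,j}\le\overline{Q^+}$.
\end{lemma}

Together the two lemmas improve both guarantees of Theorem~\ref{thm:window}.

\begin{theorem}\label{thm:trim}
For every label error rate $\alpha\in[0,1/2)$, the centers $\tau_1,\dots,\tau_k$ are a $\frac1{1-2\alpha}$-approximation for $k$-means. They can be computed deterministically in time $O(dm)$.
\end{theorem}

\section{\texorpdfstring{$k$}{k}-Medians}

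We now let $\cost$ denote the sum of Euclidean distances. Write $c_i^*$ for the optimal center of $P_i^*$ and $\OPT_i=\cost(P_i^*,c_i^*)$, so that $\sum_i\OPT_i=\OPT$. Lemma~\ref{lem:between} depends only on \eqref{eq:model} and remains available. We use the same $1$-median subroutine as \citet{ncn}.

\begin{theorem}[\citet{cohen}]\label{thm:cohen}
Given a set $T$ of $n$ points in $\R^d$ and $\gamma\in(0,1/2)$, one can compute in time $O(nd\log^3(n/\gamma))$ a point $c$ that with constant probability is a \emph{$(1+\gamma)$-median} of $T$, meaning that $\cost(T,c)\le(1+\gamma)\min_z\cost(T,z)$.
\end{theorem}

\begin{algorithm}
\caption{$k$-Medians by Clipping around the Trimmed Mean}\label{alg:medians}
\begin{algorithmic}
\Require Predicted clusters $P_1,\dots,P_k$, label error rate $\alpha\in(0,1/2)$, failure probability $\delta$
\For{$i\in[k]$}
\State $T_i\gets$ the $m_i-t_i$ points of $P_i$ nearest to $\tau_i$
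\State Apply Theorem~\ref{thm:cohen} to $T_i$ with $\gamma=\alpha/2$, independently $\Theta(\log(2k/\delta))$ times
\State $\widehat c_i\gets$ the output with the least cost on $T_i$
\EndFor
\State Return $\{\widehat c_1,\dots,\widehat c_k\}$
\end{algorithmic}
\end{algorithm}

The clipping step in Algorithm~\ref{alg:medians} is due to \citet{ncn}, as is the pairing of retained false points with discarded true points in its analysis. They clip around a random point, which makes sense in any metric space but is near $c_i^*$ only with some probability. The trimmed mean uses the coordinates of $\R^d$ and is always near $c_i^*$, so our clipped set always has low cost.

\begin{lemma}\label{lem:clipped}
$\cost(T_i,c_i^*)\le\OPT_i/(1-2\alpha)$.
\end{lemma}

An approximate median of $T_i$ must then be close to $c_i^*$. As $T_i$ and $P_i^*$ differ in at most $3\alpha m_i$ points, it serves $P_i^*$ well too. Both lemmas are proved in Appendix~\ref{app:medians}.

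\begin{lemma}\label{lem:transfer}
Every $(1+\alpha/2)$-median $c$ of $T_i$ satisfies $\cost(P_i^*,c)\le\big(1+\frac{7\alpha}{(1-\alpha)(1-2\alpha)}\big)\OPT_i$.
\end{lemma}

Since $7\le7+10\alpha-10\alpha^2$, the following statement implies \cite[Theorem 19]{ncn}.

\begin{theorem}\label{thm:medians}
For every label error rate $\alpha\in(0,1/2)$ and every $\delta\in(0,1)$, Algorithm~\ref{alg:medians} runs in time $O(md\log^3(m/\alpha)\log(2k/\delta))$, and with probability at least $1-\delta$,
\[
\cost(P,\{\widehat c_1,\dots,\widehat c_k\})\le\sum_{i\in[k]}\cost(P_i^*,\widehat c_i)\le\Big(1+\frac{7\alpha}{(1-\alpha)(1-2\alpha)}\Big)\OPT.
\]
\end{theorem}

\begin{proof}
For each $i$, all the calls to Theorem~\ref{thm:cohen} fail with probability at most $\delta/k$. So with probability at least $1-\delta$ every $\widehat c_i$ is a $(1+\alpha/2)$-median of $T_i$, and we sum Lemma~\ref{lem:transfer} over $i$. Linear-time selection \citep{blum} finds $\tau_i$ and $T_i$ in time $O(m_id)$. Each call, with the evaluation of its cost, takes time $O(m_id\log^3(m/\alpha))$, and $\sum_i m_i=m$.
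\end{proof}

\appendix
\section{Appendix}

\subsection{Missing proofs for \texorpdfstring{$k$}{k}-Means}\label{app:means}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Translate so that the given center is $0$. For a finite nonempty $Y\subset\R$, minimizing a quadratic in $\lambda$ gives
\[
F(Y):=\min_{\lambda\in\R}\sum_{y\in Y}(1-\lambda y)^2
=|Y|-\frac{(\sum_{y\in Y}y)^2}{\sum_{y\in Y}y^2}
=|Y|\,\frac{\cost(Y,\overline Y)}{\cost(Y,0)},
\]
unless every $y$ is $0$, when $F(Y)=|Y|$. In either case, for $r\ge1$, the point $0$ is an $r$-center of $Y$ exactly when $F(Y)\ge|Y|/r$. The terms $(1-\lambda y)^2$ are nonnegative, so $F(X)\ge F(S)\ge|S|/\rho$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Fix $i,j$ and write $I=I_{i,j}$ and $Q=Q_{i,j}$. The $m_i-t_i$ points of $P_{i,j}$ nearest to $\overline Q$ can be chosen to form a window $J$: delete the farther end of the sorted list $t_i$ times. As $|J|\le|Q|$, their mean squared distance to $\overline Q$ is at most that of the points of $Q$. Hence
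\[
\var(I)\le\var(J)\le\cost(J,\overline Q)/|J|\le\var(Q).
\]

The window $I$ omits $t_i\le\frac{\alpha}{1-\alpha}|Q|$ points, so $S=I\cap Q$ has size at least $\frac{1-2\alpha}{1-\alpha}|Q|\ge\frac{1-2\alpha}{1-\alpha}|I|$. The mean $\overline S$ is a $1$-center of $S$, so by Lemma~\ref{lem:extend} it is a $\frac{1-\alpha}{1-2\alpha}$-center of both $I$ and $Q$. By \eqref{eq:center},
\[
|\overline I-\overline Q|\le|\overline I-\overline S|+|\overline S-\overline Q|\le2\sqrt{\frac{\alpha}{1-2\alpha}\var(Q)},
\]
which says that $\overline I$ is a $\frac{1+2\alpha}{1-2\alpha}$-center of $Q$. Since $|Q|\ge(1-\alpha)m_i^*$, Lemma~\ref{lem:extend} makes it a $\frac{1+2\alpha}{1-2\alpha}\cdot\frac1{1-\alpha}$-center of $P^*_{i,j}$. The cost bound follows from \eqref{eq:sum} and \eqref{eq:factor}.

After $P_{i,j}$ is sorted, prefix sums of the values and of their squares give the cost of each window in constant time. The total time is $\sum_{i,j}O(m_i\log m)=O(dm\log m)$.
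\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:between}]
Put $n=m_i$, $t=t_i$ and $q=|Q_i|$, so that $t<n-t\le q$. Sort $P_{i,j}$ as $x_1\le\dots\le x_n$ and its subset $Q_{i,j}$ as $y_1\le\dots\le y_q$. Then $x_r\le y_r$ for all $r\le q$, and so
\[
\tau_{i,j}=\avg(x_{t+1},\dots,x_{n-t})\le\avg(y_{t+1},\dots,y_{n-t})\le\avg(y_{t+1},\dots,y_q).
\]
Take $Q^+=\{y_{t+1},\dots,y_q\}$, whose size $q-t$ is at least $(1-2\alpha)\max(m_i,m_i^*)$ by \eqref{eq:model}. Reflecting the line gives $Q^-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
Take $Q^-,Q^+$ from Lemma~\ref{lem:between}. By Lemma~\ref{lem:extend} their means are $\frac1{1-2\alpha}$-centers of $P^*_{i,j}$. By \eqref{eq:center} so is $\tau_{i,j}$, which lies between them. Now apply \eqref{eq:sum}. Deterministic linear-time selection \citep{blum} computes each $\tau_{i,j}$ in time $O(m_i)$.
\end{proof}

\subsection{Missing proofs for \texorpdfstring{$k$}{k}-Medians}\label{app:medians}

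In both proofs we translate the data so that $c_i^*=0$.

\begin{proof}[Proof of Lemma~\ref{lem:clipped}]
Lemma~\ref{lem:between} gives $(1-2\alpha)m_i|\tau_{i,j}|\le\sum_{p\in Q_i}|p_j|$ in every coordinate $j$. Taking norms,
\[
(1-2\alpha)m_i\|\tau_i\|\le\Big\|\sum_{p\in Q_i}(|p_1|,\dots,|p_d|)\Big\|\le\sum_{p\in Q_i}\|p\|\le\OPT_i.
\]
Since $|T_i|\le|Q_i|$, we can assign to the at most $\alpha m_i$ points $p\in T_i\setminus Q_i$ distinct partners $p'\in Q_i\setminus T_i$. The choice of $T_i$ gives $\|p-\tau_i\|\le\|p'-\tau_i\|$, and hence $\|p\|\le\|p'\|+2\|\tau_i\|$. Summing,
\[
\cost(T_i,0)\le\cost(Q_i,0)+2\alpha m_i\|\tau_i\|\le\Big(1+\frac{2\alpha}{1-2\alpha}\Big)\OPT_i=\frac{\OPT_i}{1-2\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $U=\cost(T_i,0)$, so that $\cost(T_i,c)\le(1+\alpha/2)U$. Summing $\|c\|\le\|p-c\|+\|p\|$ over $p\in T_i$ gives $(1-\alpha)m_i\|c\|\le(2+\alpha/2)U$. With $M=\max(m_i,m_i^*)$, condition \eqref{eq:model} bounds the symmetric difference:
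\[
|T_i\triangle P_i^*|\le t_i+m_i+m_i^*-2|Q_i|\le(1+\alpha)m_i-(1-2\alpha)M\le3\alpha m_i.
\]
Moving the center from $0$ to $c$ changes the cost of any one point by at most $\|c\|$ in absolute value. Therefore
\begin{align*}
\cost(P_i^*,c)-\OPT_i&\le\cost(T_i,c)-U+|T_i\triangle P_i^*|\,\|c\|\\
&\le\Big(\frac\alpha2+\frac{3\alpha(2+\alpha/2)}{1-\alpha}\Big)U
=\frac{(13/2+\alpha)\alpha}{1-\alpha}\,U\le\frac{7\alpha}{1-\alpha}\,U,
\end{align*}
and $U\le\OPT_i/(1-2\alpha)$ by Lemma~\ref{lem:clipped}.
\end{proof}

\end{document}
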